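# Exact Integer Budget Allocation in Ranking and Selection: Failure of Rounding and Sharp Limit Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allocation rules for ranking and selection, including those based on the series expansion of the probability of correct selection, treat numbers of replications as real numbers. This paper determines the asymptotics of the exact integer optimum. For almost every Gaussian instance with $k\ge3$ alternatives and for most budgets $T$, rounding the real solution multiplies the error probability by a factor bounded away from one. The integer optimum avoids this loss by moving $T^{(k-2)/(2k-2)+o(1)}$ replications away from the real solution. Its relative integrality gap is $T^{-1/(k-1)+o(1)}$, which exceeds every correction term of the series. For random instances we find the joint limit law of the gap and the displacement, and a one-dimensional scan finds the exact optimum with probability tending to one. As an extension, we treat two alternatives with integer-valued outputs, such as Bernoulli or Poisson outputs. Their optimal sampling ratio locks onto a fraction with denominator of order $T^{1/3}$, and the optimum is displaced by order $T^{1/3}$ replications.

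## 1. Introduction

In fixed-budget ranking and selection (R&S), $T$ simulation replications are divided among $k$ alternatives, and the largest sample mean is selected. The static allocation problem asks for the division that minimizes the probability of incorrect selection (PICS) when the distributions are known. Its solution is the target that many sequential procedures estimate and track.

The standard solutions are real-valued. Chen et al. (2000) optimize a bound on the PICS, and Glynn and Juneja (2004) characterize the rate-optimal sampling ratios $\boldsymbol p$. Azriel et al. (2012) carry out a similar analysis for two binary treatments. Shi, Peng and Tuffin (2024) go beyond the exponential rate. They expand the PICS in a Bahadur–Rao series with relative corrections $T^{-1},T^{-2},\dots$, and base their finite budget allocation (FCBA) on its truncations. They prove that the resulting ratios converge to $\boldsymbol p$, and they explicitly set integrality aside.

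At the precision of this series, integrality matters: a single replication changes a pairwise error probability by a constant factor. We therefore ask where the best *integer* allocation lies, and whether it attains the value that the series predicts.

For generic instances it does attain that value, but at a distance from $T\boldsymbol p$ that grows as a power of $T$. The table gives the orders. The last two rows hold for random instances, with explicit constants and limit laws.

| Outputs | Distance from the optimum to $T\boldsymbol p$ | $\log(\text{optimal PICS}/\text{relaxed optimum})$ |
|---|---|---|
| Bounded densities, $k=2$ | $O(1)$ | $O(T^{-1})$ |
| Gaussian, $k\ge3$ | $T^{(k-2)/(2k-2)}$ | $+T^{-1/(k-1)}$ |
| Integer-valued exponential family, $k=2$ | $T^{1/3}$ | $-T^{-1/3}$ |

In the second row, the pairwise error probabilities must be balanced more finely than whole replications of the inferior alternatives allow. A replication of the best alternative, however, is worth a fraction $\alpha_j$ of a replication of alternative $j$. Moving $t$ replications to the best alternative costs only order $t^2/T$, and it shifts the imbalances by $t\alpha_j$ modulo one. The optimum therefore solves a problem of simultaneous Diophantine approximation. In the third row, the gain comes from placing the decision boundary favorably between rows of lattice points.

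Rounding is harmless in related settings. For separable convex resource allocation, an integer optimum lies within a bounded distance of a real one (Hochbaum and Shanthikumar 1990). For the usual criteria of experimental design, rounding has vanishing relative loss (Pukelsheim and Rieder 1992). Both conclusions fail for the PICS. Li and Wan (2026) exhibit a different limitation of rate-optimal ratios, which arises from learning them adaptively. We know of no earlier asymptotic description of the integer optimum beyond the convergence of its ratios.

Our work also draws on probability and the geometry of numbers. The tilting and Fourier argument is that of Bahadur and Rao (1960), as adapted by Shi et al. (2024). Decrouez and Hall (2013) showed that the arithmetic of the ratio of sample sizes affects Edgeworth expansions for sums of lattice means. Dolgopyat and Fernando (2023) described central limit errors for discrete variables by random lattices. Both papers concern the central regime and not optimal allocation. Deriving limit laws from the equidistribution of horospheres is an established method; see Marklof and Strömbergsson (2010) and Marklof (2023).

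Section 2 states the main results. Section 3 reduces integer allocation to a closest vector problem. Section 4 gives an allocation policy and proves the Gaussian limit law. Section 5 treats integer-valued outputs, and Section 6 concludes. Technical proofs are in the appendix.

## 2. Setting and Main Results

### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the distance to the nearest integer point, and $\{y\}$ for the fractional part. Sums and products over $j$ run from $2$ to $k$. The positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on the instance but not on $T$ or the allocation. Estimates are asserted for large $T$. The symbol $\Rightarrow$ denotes convergence in law.

Put $d=k-1$. For a vector $y$ indexed by alternatives, put $y'=(y_3,\dots,y_k)$. A *random lattice* in $\mathbb R^d$ is a lattice of covolume one drawn from the $\mathrm{SL}_d(\mathbb R)$-invariant probability measure.

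### 2.2. Ranking and Selection

The outputs $X_1,\dots,X_k$ have means $m_1>\max_jm_j$ and cumulant generating functions $\Lambda_i$. All replications are independent.

**Assumption 1.** Each $\Lambda_i$ is finite on an open interval containing $0$, and the image of that interval under $\Lambda_i'$ contains $[\min_jm_j,m_1]$.

**Assumption 2.** Each $X_i$ has a bounded density.

Assumption 1 is in force throughout. Assumption 2 is weaker than the bounded variation condition of Shi et al. (2024).

An *allocation* is a vector $\boldsymbol n$ of positive integers with sum $T$. Let $\boldsymbol n^*=\boldsymbol n^*(T)$ be any minimizer of
$$\mathrm{PICS}(\boldsymbol n)=P\Big(\bar X_1(n_1)\le\max_j\bar X_j(n_j)\Big).$$

Let $I_i$ be the Legendre transform of $\Lambda_i$. For $\boldsymbol x\in(0,\infty)^k$, put
$$G_j(\boldsymbol x)=\min_\mu\,[x_1I_1(\mu)+x_jI_j(\mu)],$$
and let $\mu_j\in(m_j,m_1)$ be the minimizer. Define
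$$\rho_j=\frac{x_j}{x_1},\qquad \lambda_j=I_j'(\mu_j),\qquad s_j^2=\frac{x_j}{I_j''(\mu_j)}+\frac{\rho_j^2x_1}{I_1''(\mu_j)}.$$
These functions of $\boldsymbol x$ are smooth, and $I_1'(\mu_j)=-\rho_j\lambda_j$. Each $G_j$ is concave and homogeneous of degree one. The leading term of the series of Shi et al. (2024) is
$$V(\boldsymbol x)=\sum_j\frac{e^{-G_j(\boldsymbol x)}}{\sqrt{2\pi}\,\lambda_j(\boldsymbol x)s_j(\boldsymbol x)}.$$

The rate-optimal ratios $\boldsymbol p$ maximize $\min_jG_j$ over the simplex. They are positive, unique, and characterized by the conditions of Glynn and Juneja (2004):
$$G_2(\boldsymbol p)=\dots=G_k(\boldsymbol p)=:G,\qquad \sum_j\alpha_j=1,\qquad \alpha_j:=\frac{I_1(\mu_j(\boldsymbol p))}{I_j(\mu_j(\boldsymbol p))}.\tag{1}$$

### 2.3. The Integer Optimum

With all functions evaluated at $\boldsymbol p$, define
$$w_j=p_j+\alpha_jp_1,\qquad b_j=\frac1{\sqrt{2\pi}\lambda_js_j},\qquad B=\prod_j\Big(\frac{b_j}{w_j}\Big)^{w_j},$$
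$$\beta_j=\frac{w_j}{G}\log\frac{b_j}{w_jB},\qquad \kappa=\frac1{p_1^2}\sum_j\frac{w_j^3\lambda_j^2}{p_1I_1''(\mu_j)+p_jI_j''(\mu_j)}.$$
Then $\sum_jw_j=1$ and $\sum_j\beta_j=0$. Put
$$V_T^*=BT^{-1/2}e^{-GT},\qquad L_T(\boldsymbol n)=\log\frac{\mathrm{PICS}(\boldsymbol n)}{V_T^*}.$$
Remark 1 below shows that $V_T^*$ is the optimal value of the real relaxation, up to a factor $1+O(1/T)$. Thus $L_T(\boldsymbol n^*)$ is the integrality gap.

For real $\boldsymbol x$ with sum $T$, define the displacement, the imbalances and a quadratic cost by
$$t=x_1-Tp_1,\qquad \delta_j=x_j+\alpha_jx_1-Tw_j-\beta_j,\qquad Q=Q_T(\boldsymbol x)=G^2\sum_j\frac{\delta_j^2}{w_j}+\frac{\kappa t^2}{T}.$$
We have $\sum_j\delta_j=0$. With $\boldsymbol v=(1,-\alpha_2,\dots,-\alpha_k)$,
$$\boldsymbol x-T\boldsymbol p=t\boldsymbol v+(0,\delta_2+\beta_2,\dots,\delta_k+\beta_k).\tag{2}$$
For $k\ge3$, the arithmetic of the instance enters through
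$$D_T=\min_{h\in\mathbb Z^{k-2},\,h\ne0}\max\big(|h|,\sqrt T\,\|h\cdot\alpha'\|\big)\in[1,\sqrt T].$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) Every allocation satisfies*
$$L_T(\boldsymbol n)\ge c\min(Q,\sqrt Q)-C/T.\tag{3}$$
*For each fixed $M$, uniformly over allocations with $Q\le M$,*
$$L_T(\boldsymbol n)=\tfrac12Q+O\big(Q^{3/2}+\sqrt{Q/T}+1/T\big).\tag{4}$$

*(b) Let $k\ge3$. Then $Q_T(\boldsymbol n^*)\le CD_T^{-2}$, and*
$$-C/T\le L_T(\boldsymbol n^*)\le CD_T^{-2},\qquad |\boldsymbol n^*-T\boldsymbol p|\le C\sqrt T/D_T.$$
*In particular, $\mathrm{PICS}(\boldsymbol n^*)\sim V_T^*$ if $\alpha_2,\dots,\alpha_k$ are rationally independent.*

*(c) Let $k\ge3$, and let $p_1,\dots,p_k$ be rationally independent. For $R\ge1$ and small $\varepsilon>0$, consider the budgets at which some allocation within distance $R$ of $T\boldsymbol p$ has $L_T\le\varepsilon$. Their upper density is at most $CR\,\varepsilon^{(k-2)/2}$.*

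Under both independence conditions, every rounding scheme thus loses a constant factor against $\boldsymbol n^*$ at most budgets. For $k=2$ we have $Q=\kappa t^2/T$, and part (a) gives the first row of the table.

The next theorem gives the sharp answer for Gaussian outputs. Put
$$\gamma=\frac{k-2}{2k-2},\qquad \Delta_T=\left(\frac{\kappa\,G^{2(k-2)}}{T\prod_jw_j}\right)^{1/(k-1)}.$$

**Theorem 2 (Main).** *Let $k\ge3$ and $X_i\sim N(m_i,\sigma_i^2)$.*

*(a) For Lebesgue-almost every instance, both independence conditions of Theorem 1 hold. Along a set of budgets of density one,*
$$L_T(\boldsymbol n^*)=T^{-1/(k-1)+o(1)},\qquad |\boldsymbol n^*-T\boldsymbol p|=T^{\gamma+o(1)}.$$
*Along all budgets, $|n_1^*(T+1)-n_1^*(T)|=T^{\gamma+o(1)}$.*

*(b) Draw the instance $(\boldsymbol m,\boldsymbol\sigma)$ from any probability density. With probability tending to one, $\boldsymbol n^*$ is the unique integer minimizer of $Q_T$. Moreover,*
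$$\left(\frac{2L_T(\boldsymbol n^*)}{\Delta_T},\ \sqrt{\frac{\kappa}{T\Delta_T}}\,(\boldsymbol n^*-T\boldsymbol p)\right)\Rightarrow\big(|\xi|^2,\ \xi_d\,\boldsymbol v\big).$$
*Here $\xi$ is a uniform point of the Voronoi cell of the origin in a random lattice in $\mathbb R^{d}$, independent of the instance.*

In part (b), $\boldsymbol n^*$ is optimal for the realized instance. The law of $\xi$ depends only on $k$.

Part (a) and (2) show that one extra unit of budget makes some alternative *lose* $T^{\gamma+o(1)}$ replications. This is an unbounded version of the Alabama paradox of apportionment.

**Example 1 (Equal gaps).** Let the outputs be Gaussian with $m_2=\dots=m_k$. Then (1) gives $\alpha_j=w_j=\sigma_j^2/\sum_{i\ge2}\sigma_i^2$. Hence $\delta_j=n_j-\alpha_jN-\beta_j$, where $N=T-n_1$.

If $\sigma_2=\dots=\sigma_k$, then $\beta_j=0$. A suitable multiple $N$ of $k-1$ gives $Q=O(1/T)$, so $\boldsymbol n^*=T\boldsymbol p+O(1)$. The phenomenon is absent from this standard configuration.

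Now take $k=3$ with variances $(1,1,\sqrt2)$. Then $\alpha_3=2-\sqrt2$, so $\|h\alpha_3\|\ge c/|h|$ and $D_T\ge cT^{1/4}$. By Theorem 1(b), the gap is $O(T^{-1/2})$, the displacement is $O(T^{1/4})$, and the optimal $N$ satisfies $\|\alpha_3N+\beta_3\|\le CT^{-1/4}$.

For $T\in[T_0,2T_0]$, distinct optimal values of $N$ are therefore at least $cT_0^{1/4}$ apart. Since $t=T(1-p_1)-N$, at least half of these budgets have $|t|\ge cT^{1/4}$. By (3), their gap is at least $cT^{-1/2}$.

## 3. Approximation Methodology

### 3.1. Probability of Incorrect Selection

To optimize over $\boldsymbol n$, we need the leading term of the series with a uniform remainder.

**Proposition 1.** *Under Assumptions 1 and 2, $\mathrm{PICS}(\boldsymbol n)=V(\boldsymbol n)(1+O(1/T))$, uniformly for $\boldsymbol n/T$ in compact subsets of the open simplex.*

### 3.2. Shape of the Leading Term

The next two lemmas use only Assumption 1. The first says that $V$ has a valley of width of order one and length of order $\sqrt T$, running along $\boldsymbol v$.

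**Lemma 1.** *There is a closed ball $\mathcal K$ around $\boldsymbol p$ in the open simplex such that (3) and (4) hold for all real $\boldsymbol x\in T\mathcal K$, with $\log(V(\boldsymbol x)/V_T^*)$ in place of $L_T$.*

**Lemma 2.** *Every allocation outside $T\mathcal K$ satisfies $L_T(\boldsymbol n)\ge cT$.*

**Remark 1.** The function $Q_T$ vanishes at one real point. By Lemma 1, any function of the form $V\cdot(1+O(1/T))$ has infimum $V_T^*(1+O(1/T))$ on $T\mathcal K$. Its minimizers have $Q=O(1/T)$, so they lie within $O(1)$ of $T\boldsymbol p$. This applies to every truncation of the series. In particular, the even-order FCBA ratios, which converge to $\boldsymbol p$ by Theorem 2 of Shi et al. (2024), equal $\boldsymbol p+O(1/T)$. Theorem 1(c) therefore covers their roundings.

### 3.3. Proof of Theorem 1

(a) On $T\mathcal K$, combine Proposition 1 and Lemma 1. For large $T$, this region contains all allocations with $Q\le M$. Outside it, (3) follows from Lemma 2 and $Q\le CT^2$.

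(b) Parametrize the integer vectors with sum $T$ by $(n',n_1)\in\mathbb Z^d$. Define a shear and a shift by
$$u_\alpha(z,y)=(z+y\alpha',\,y)\quad(z\in\mathbb R^{d-1},\ y\in\mathbb R),\qquad \zeta_T=(Tp'+\beta',\,Tp_1).$$
Then
$$(\delta',t)=u_\alpha\big((n',n_1)-\zeta_T\big).\tag{5}$$
The cost $Q$ is comparable to $|(\delta',t/\sqrt T)|^2$. The points $(\delta',t/\sqrt T)$ form a translate of a lattice whose dual is
$$\big\{\big(h,\sqrt T(l-h\cdot\alpha')\big):h\in\mathbb Z^{d-1},\ l\in\mathbb Z\big\}.$$
Every nonzero dual vector has length at least $D_T$.

The covering radius of a lattice in $\mathbb R^d$, multiplied by the length of a shortest nonzero dual vector, is at most $d/2$ (Banaszczyk 1993). Hence some integer vector has $Q\le CD_T^{-2}$. Its entries are positive by (2).

Now (4) gives $L_T(\boldsymbol n^*)\le CD_T^{-2}$. Then (3) gives the bound on $Q_T(\boldsymbol n^*)$ and the lower bound on $L_T$, and (2) gives the bound on the distance. If the $\alpha_j$ are rationally independent, then $\|h\cdot\alpha'\|>0$ for all $h\ne0$, so $D_T\to\infty$.

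(c) By (3), $L_T\le\varepsilon$ implies $|\delta'|\le C\sqrt\varepsilon$ for large $T$. By (5), $\zeta_T$ then lies modulo $\mathbb Z^d$ in the fixed compact set
$$u_\alpha^{-1}\{(z,y):|z|\le C\sqrt\varepsilon,\ |y|\le R\}.$$
This set has volume at most $CR\varepsilon^{(k-2)/2}$. By Weyl's theorem, $\zeta_T$ is equidistributed modulo $\mathbb Z^d$. ∎

## 4. Allocation Policy

### 4.1. A One-Dimensional Scan

For fixed $n_1$, the cost $Q_T$ is separable and convex in $n_2,\dots,n_k$. A point that no transfer of one replication improves is then optimal for that $n_1$ (Ibaraki and Katoh 1988). This leads to the following policy.

**Algorithm 1.**

1. Compute $\boldsymbol p,\alpha,w,\beta,G,\kappa$, and set $Q_{\rm best}=\infty$.
2. Visit the integers $n_1$ in order of increasing $|n_1-Tp_1|$. Stop when $\kappa(n_1-Tp_1)^2/T>Q_{\rm best}$.
3. At each visit, round the numbers $Tw_j+\beta_j-\alpha_jn_1$ to integers $n_j$ with sum $T-n_1$. Transfer single replications among alternatives $2,\dots,k$ while this lowers $Q_T$. Update $Q_{\rm best}$.
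4. Return the best vector found, $\hat{\boldsymbol n}$.

**Proposition 2.** *Let $k\ge3$, and suppose Assumptions 1 and 2 hold. Algorithm 1 visits $O(\sqrt T/D_T)$ values of $n_1$, and*
$$\frac{\mathrm{PICS}(\hat{\boldsymbol n})}{\mathrm{PICS}(\boldsymbol n^*)}=1+O\big(D_T^{-3}+T^{-1/2}D_T^{-1}\big).$$

*Proof.* The algorithm returns an integer minimizer of $Q_T$. It stops once $\kappa t^2/T$ exceeds the minimum, which is $O(D_T^{-2})$. Apply (4) to $\hat{\boldsymbol n}$ and $\boldsymbol n^*$, using $Q_T(\hat{\boldsymbol n})\le Q_T(\boldsymbol n^*)\le CD_T^{-2}$. ∎

In the setting of Theorem 2(b), $\hat{\boldsymbol n}=\boldsymbol n^*$ with probability tending to one.

### 4.2. Gaussian Instances as Random Lattices

For Gaussian outputs, $\alpha_j=p_j^2\sigma_1^2/(p_1^2\sigma_j^2)$, and all $b_j$ equal $(4\pi G)^{-1/2}$. Hence
$$\beta_j=\frac{w_j}G\Big(\sum_{i\ge2}w_i\log w_i-\log w_j\Big),\qquad \kappa=\frac{2G}{p_1}\sum_j\frac{w_j\alpha_j}{p_j}.$$
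The key fact is that $\boldsymbol p$ and $\alpha$ vary freely. Indeed, (1) is solved by
$$\sigma_j=\frac{\sigma_1p_j}{p_1\sqrt{\alpha_j}},\qquad m_j=m_1-\sqrt{2G\big(\sigma_1^2/p_1+\sigma_j^2/p_j\big)}.$$
This is a smooth bijection from an open set of coordinates $\theta=(p',p_1,\alpha',m_1,\sigma_1,G)\in\mathbb R^{2k}$ onto the set of instances. Smooth maps between spaces of equal dimension send null sets to null sets. It therefore suffices to prove Theorem 2 for almost every $\theta$, and for $\theta$ with a density.

We use the following equidistribution theorem; see Kleinbock and Margulis (2012, Section 1).

**Theorem (Equidistribution).** *Let $d\ge2$ and $g_R=\operatorname{diag}(R^{1/(d-1)},\dots,R^{1/(d-1)},R^{-1})$. If $\alpha'\in\mathbb R^{d-1}$ has a density, then $g_Ru_\alpha\mathbb Z^d$ converges in law to a random lattice as $R\to\infty$.*

**Lemma 3.** *Let $\theta$ be uniform on a closed box inside its domain. Then the law of $(\alpha',\zeta_T\bmod\mathbb Z^d)$ is within $O(1/T)$ in total variation of the law of $(\alpha',\zeta)$, where $\zeta$ is uniform on the torus and independent of $\alpha'$.*

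*Proof.* Condition on all coordinates except $(p',p_1)$. The map $(p',p_1)\mapsto\zeta_T/T$ is within $O(1/T)$ of the identity in $C^1$, uniformly in the conditioning. By a change of variables, $\zeta_T/T$ is within $O(1/T)$ in total variation of a uniform point of a fixed box. Multiplying such a point by $T$ and reducing modulo $\mathbb Z^d$ gives a law within $O(1/T)$ of uniform. ∎

### 4.3. Proof of Theorem 2

(a) Rational dependence occurs only on a null set of $\theta$. By the Borel–Cantelli lemma, almost every $\alpha'$ satisfies $\|h\cdot\alpha'\|\ge c_\varepsilon|h|^{-(d-1)-\varepsilon}$ for all $h\neq0$ and $\varepsilon>0$. Thus $D_T\ge T^{1/(2d)-o(1)}$. Since $\gamma=\frac12-\frac1{2d}$, Theorem 1(b) gives, at $\boldsymbol n^*$ and along all budgets,
$$|\delta'|\le T^{-1/(2d)+o(1)},\qquad |t|\le T^{\gamma+o(1)},\qquad L_T\le T^{-1/d+o(1)}.\tag{6}$$

For the lower bounds, let $\theta$ be uniform on a box and fix a small $\varepsilon>0$. Let $E_T$ be the event that some integer vector has
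$$|\delta'|\le T^{-(1-\varepsilon)/(2d)}\quad\text{and}\quad|t|\le T^{\gamma-\varepsilon}.$$
This region has volume $O(T^{-\varepsilon/2})$, so $P(E_T)=O(T^{-\varepsilon/2})$ by (5) and Lemma 3. Hence $\sum_T\mathbf 1_{E_T}/T<\infty$ almost surely. By Kronecker's lemma, $E_T$ occurs only for a set of budgets of density zero.

At all other large budgets, (6) forces $|t|>T^{\gamma-\varepsilon}$ at $\boldsymbol n^*$. Then (3) gives $L_T(\boldsymbol n^*)\ge cT^{-1/d-2\varepsilon}$. A diagonal argument in $\varepsilon$ and a countable cover by boxes prove the density-one statement.

Next put $N=n_1^*(T+1)-n_1^*(T)$. Subtracting the imbalances of the two optima and using (6) gives
$$\|(N-p_1)\alpha'-p'\|\le T^{-1/(2d)+o(1)}.$$
Apply the Borel–Cantelli lemma in the variable $p'$. For almost every $\theta$, the left side is at least $c_\varepsilon(1+|N|)^{-1/(d-1)-\varepsilon}$ for all integers $N$. Therefore $|N|\ge T^{\gamma-o(1)}$. The matching upper bound follows from (6).

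(b) Let $\mathcal A_T=g_{T^\gamma}u_\alpha(\mathbb Z^d-\zeta_T)$. Let $\mathcal A$ be a random lattice translated by a uniform point of its torus.

If $\theta$ is uniform on a box, Lemma 3 and the equidistribution theorem give $\mathcal A_T\Rightarrow\mathcal A$. Approximation in $L^1$ by mixtures of boxes extends this to every density. It therefore also holds conditionally on any event of positive probability determined by $\theta$. Consequently $(\theta,\mathcal A_T)\Rightarrow(\theta,\mathcal A)$, with $\mathcal A$ independent of $\theta$.

As a quadratic form in $\delta'$, the expression $G^2\sum_j\delta_j^2/w_j$ has determinant
$$G^{2(k-2)}\Big(1+\frac{w_3+\dots+w_k}{w_2}\Big)\prod_{i\ge3}\frac1{w_i}=\frac{G^{2(k-2)}}{\prod_jw_j}.$$
Hence there is a block-diagonal matrix $M(\theta)\in\mathrm{SL}_d(\mathbb R)$, continuous in $\theta$ and independent of $T$, such that
$$Q_T=\Delta_T\,\big|M(\theta)g_{T^\gamma}(\delta',t)\big|^2.$$
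The last coordinate of the vector on the right is $t\sqrt{\kappa/(T\Delta_T)}$.

By invariance, $M(\theta)\mathcal A$ has the law of $\mathcal A$ and is independent of $\theta$. Its point nearest the origin has the law of $\xi$, and almost surely all other points are strictly farther away. By the continuous mapping theorem, the rescaled minimizer of $Q_T$ converges to $\xi$. Also, the difference between the two smallest values of $Q_T/\Delta_T$ converges to a positive random variable.

In particular, $\min Q_T=O_P(\Delta_T)$. Then (4) and (3) give $Q_T(\boldsymbol n^*)=O_P(\Delta_T)$. Since $\Delta_T\to0$ and $T\Delta_T\to\infty$, the remainder in (4) is $o_P(\Delta_T)$ at both points. Thus
$$Q_T(\boldsymbol n^*)\le\min Q_T+o_P(\Delta_T).$$
So $\boldsymbol n^*$ is the unique minimizer of $Q_T$ with probability tending to one. The limit law follows from (4) and (2). ∎

## 5. Extension to Integer-Valued Outputs

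With two alternatives there are no comparisons to balance. For integer-valued outputs, a second mechanism nevertheless moves the optimum.

Let $k=2$. Let $\nu$ be a measure on $\mathbb Z$ such that the differences of its support points generate $\mathbb Z$. Assume
$$P(X_i=x)=e^{\theta_ix-K(\theta_i)}\nu(x),$$
where $\theta_1>\theta_2$ lie in the interior of the domain of $K$. This includes Bernoulli, Poisson and geometric outputs, and Assumption 1 holds.

Put $\omega=\theta_1-\theta_2$ and $x=n_1/T$, and drop the subscript $j=2$. Then
$$\lambda=\omega x,\qquad \mu=K'(\theta_2+\omega x),\qquad\kappa=\omega^2K''(\theta_2+\omega p_1).$$
At $x=p_1$, the value of $\mu$ is $\mu^*=(K(\theta_1)-K(\theta_2))/\omega$.

Define $F(u,y)=u^2/y^2-1/y$ for $y>0$, and $F=\infty$ otherwise. Let $(U,Y)$ minimize $F$ over a random lattice in $\mathbb R^2$. The proof below shows that this point is almost surely unique and that $F(U,Y)<0$.

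**Theorem 3.** *(a) For almost every $(\theta_1,\theta_2)$, along all budgets,*
$$|n_1^*-Tp_1|=T^{1/3+o(1)},\qquad L_T(\boldsymbol n^*)=-T^{-1/3+o(1)}.$$

*(b) Draw $(\theta_1,\theta_2)$ from any density, and put $R_T=(\kappa T/\omega)^{1/3}$. Then*
$$\left(\frac{2R_T}{\omega}L_T(\boldsymbol n^*),\ R_T^2\Big(\frac{n_1^*}T-p_1\Big)\right)\Rightarrow\Big(F(U,Y),\ \frac UY\Big).$$
*Moreover, $n_1^*/T=a/q+o_P(T^{-2/3})$ for a reduced fraction $a/q$ with $q/R_T\Rightarrow Y$.*

### 5.1. A Refined Expansion

Let $\varphi_\tau$ be the $N(0,\tau^2)$ density, and put $\psi_\lambda(y)=\lambda e^{-\lambda\{y\}}/(1-e^{-\lambda})$.

**Proposition 3.** *Uniformly on $T\mathcal K$, we have $\mathrm{PICS}(\boldsymbol n)=V(\boldsymbol n)\big(A(\boldsymbol n)+O(T^{-1/2})\big)$, where*
$$A(\boldsymbol n)=\sum_{i\in\mathbb Z}\varphi_\tau(i-n_1\mu)\,\psi_\lambda(-\rho i),\qquad \tau^2=\frac{n_1^2}{T}K''(\theta_2+\omega x).$$

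The next lemma shows that a ratio near a fraction with denominator $q$ gains at most about $\omega/(2q)$. It also identifies when nearly all of this gain is achieved.

**Lemma 4.** *Let $\boldsymbol n\in T\mathcal K$. Let $a/q$ be reduced with $1\le q\le T^{2/5}$, and suppose that $r=aT-qn_1$ satisfies $|r|\le T^{3/5}$.*

*(i) We have $A(\boldsymbol n)\ge1-\omega/(2q)-O(T^{-2/5})$.*

*(ii) Fix $\varepsilon\in(0,1/6)$. If also $|r|\le T^{0.45}$, $|n_1-Tp_1|\le\sqrt T$ and $\{r\mu^*\}\in[\varepsilon,2\varepsilon]$, then*
$$A(\boldsymbol n)\le1-(1-6\varepsilon)\frac{\omega}{2q}+O(q^{-2}+T^{-2/5}).$$

**Lemma 5.** *Under the map $(\theta_1,\theta_2)\mapsto(p_1,\mu^*)$, preimages of null sets are null.*

### 5.2. Proof of Theorem 3

*Step 1: an upper bound.* Fix $\varepsilon\in(0,1/6)$. Call $q$ *good* if $\|hq\mu^*\|\ge q^{-1/5}$ for all $1\le h\le\lceil1/\varepsilon\rceil$. For a given $q$, this fails on a set of $\mu^*\bmod1$ of measure $O(q^{-1/5})$.

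Let $a/q$ be reduced, with $q$ good, $T^{0.3}\le q\le T^{0.35}$ and $|a/q-p_1|\le T^{-0.6}$. Dirichlet's theorem gives $h\le\lceil1/\varepsilon\rceil$ with $q^{-1/5}\le\|hq\mu^*\|\le\varepsilon$.

Start from $r=aT\bmod q$ and increase $r$ in steps of $hq$. Within $q^{1/5}+1$ steps we reach $\{r\mu^*\}\in[\varepsilon,2\varepsilon]$, and then $r=O(q^{6/5})\le T^{0.45}$. The integer $n_1=(aT-r)/q$ satisfies $|n_1/T-a/q|\le T^{-0.85}$. Lemma 1, Proposition 3 and Lemma 4(ii) now give
$$L_T(\boldsymbol n^*)\le(1+o(1))\frac{\kappa T}2\Big(\frac aq-p_1\Big)^2-(1-6\varepsilon)\frac\omega{2q}+O(T^{-2/5}).\tag{7}$$

*Step 2: part (a).* Take $\varepsilon=1/12$. By Lemma 5 and the Borel–Cantelli lemma, almost every instance has the following two properties.

- We have $|p_1-a/q|\ge q^{-2-o(1)}$ as $q\to\infty$. Hence successive continued fraction denominators of $p_1$ satisfy $q_{l+1}=q_l^{1+o(1)}$.
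- All but finitely many $q_l$ are good. Indeed, for fixed $p_1$ they grow geometrically, so $\sum_lq_l^{-1/5}<\infty$.

Fix $0<\eta<1/120$, and apply (7) to a convergent with $T^{1/3+\eta}\le q\le T^{1/3+2\eta}$. Its quadratic cost is $O(Tq^{-4})=o(1/q)$, so
$$L_T(\boldsymbol n^*)\le-cT^{-1/3-2\eta}.\tag{8}$$

From now on let $x=n_1^*/T$. Use Dirichlet's theorem to choose a reduced $a/q$ with $q\le T^{2/5}$ and $|qx-a|\le T^{-2/5}$.

By (8) and Lemma 2, $\boldsymbol n^*\in T\mathcal K$. Since $A$ is bounded away from zero, Lemma 1 gives $Q_T(\boldsymbol n^*)=O(1)$, so $x\to p_1$. As $p_1$ is irrational, $q\to\infty$. Lemmas 4(i) and 1 then give $Q_T(\boldsymbol n^*)\to0$, and in turn
$$L_T(\boldsymbol n^*)\ge(1-o(1))\frac{\kappa T}2(x-p_1)^2-(1+o(1))\frac\omega{2q}-O(T^{-2/5}).\tag{9}$$
Comparing (8) and (9), we obtain
$$q\le CT^{1/3+2\eta},\qquad T(x-p_1)^2\le C/q.\tag{10}$$

The first bound makes $|x-a/q|\le T^{-2/5}/q$ negligible against $q^{-2-o(1)}$. Therefore
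$$q^{-2-o(1)}\le|x-p_1|\le C(Tq)^{-1/2}.$$
It follows that $q\ge T^{1/3-o(1)}$ and $T^{-2/3-4\eta-o(1)}\le|x-p_1|\le T^{-2/3+o(1)}$. By (9), $L_T(\boldsymbol n^*)\ge-T^{-1/3+o(1)}$. Letting $\eta\downarrow0$ proves (a).

*Step 3: the limit problem.* Almost surely a random lattice has no nonzero point on an axis. Minkowski's theorem then supplies lattice points with $u\to0$ and $y\to\infty$, at which $F<0$.

The function $F$ is continuous from $\mathbb R^2\setminus\{0\}$ to $(-\infty,\infty]$. For $\eta>0$, the set where $F\le-\eta$ becomes compact when the origin is added. So the minimum is negative and attained, and every minimizer is primitive.

A tie between two primitive vectors is a nontrivial algebraic condition on the lattice, so the minimizer is almost surely unique. At such a lattice the minimizer varies continuously, and its value is separated from all other values.

*Step 4: part (b).* Consider the lattice
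$$\mathcal L_T=\big\{\big(R_T(i-lp_1),\ l/R_T\big):i,l\in\mathbb Z\big\}.$$
At its point indexed by $(i,l)$ with $l>0$,
$$\frac{\omega}{2R_T}F=\frac{\kappa T}2\Big(\frac il-p_1\Big)^2-\frac\omega{2l}.$$
By Lemma 5, $p_1$ has a density whenever $(\theta_1,\theta_2)$ does. As in Section 4.3, the equidistribution theorem gives a limit independent of the instance, and invariance absorbs the factor $(\kappa/\omega)^{1/3}$. Thus $\mathcal L_T$ converges to a random lattice, and its minimizer of $F$ converges to $(U,Y)$.

For large $M$, with probability close to one, this minimizer is a reduced fraction $i/l$ with
$$T^{1/3}/M\le l\le MT^{1/3},\qquad |i/l-p_1|\le MT^{-2/3}.$$
There are at most $2M^3+1$ such fractions, and they depend only on $p_1$. The set of $(p_1,\mu^*\bmod1)$ for which one of their denominators is not good has measure tending to zero. By Lemma 5, so does its probability. Since $\varepsilon$ is arbitrary, (7) yields
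$$\frac{2R_T}\omega L_T(\boldsymbol n^*)\le\min_{\mathcal L_T}F+o_P(1).\tag{11}$$

Let $(u,y)\in\mathcal L_T$ correspond to the fraction $a/q$ of Step 2. The limiting minimum is negative, so (9) and (11) give $y=O_P(1)$. Also $u=R_Tq(x-p_1)+o(1)$, so (10) gives $|u|\le C\sqrt y+o(1)$.

The length of the shortest nonzero vector of $\mathcal L_T$ is bounded away from zero in probability. Hence so is $y$, and $R_T^2(x-p_1)=u/y+o_P(1)$. Inequality (9) becomes
$$\frac{2R_T}\omega L_T(\boldsymbol n^*)\ge F(u,y)-o_P(1).$$
By (11) and Step 3, $(u,y)$ is the minimizer with probability tending to one. This proves the limit law. Finally, $|x-a/q|\le T^{-2/5}/q=o_P(T^{-2/3})$. ∎

## 6. Conclusions

At the precision of the Bahadur–Rao series, optimal allocation is an arithmetic problem. For generic Gaussian instances with at least three alternatives, the real relaxation predicts the optimal PICS to leading order, but its roundings fail to attain that value at most budgets. The first correction to the optimal value comes from integrality and is larger than every correction term of the series.

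These results are asymptotic, with $k$ fixed and the distributions known. The imbalance part of $Q_T$ carries the factor $G^2$, so the loss from rounding is small when each replication carries little information. We make no claim of numerical gains in that regime.

Integer-valued outputs with $k\ge3$ remain open. Both mechanisms are then present, and their orders $T^{-1/(k-1)}$ and $T^{-1/3}$ coincide at $k=4$.

## References

Azriel D, Mandel M, Rinott Y (2012) Optimal allocation to maximize the power of two-sample tests for binary response. *Biometrika* 99:101–113.

Bahadur RR, Rao RR (1960) On deviations of the sample mean. *Ann. Math. Statist.* 31:1015–1027.

Banaszczyk W (1993) New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296:625–635.

Chen CH, Lin J, Yücesan E, Chick SE (2000) Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynam. Systems* 10:251–270.

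Decrouez G, Hall P (2013) Normal approximation and smoothness for sums of means of lattice-valued random variables. *Bernoulli* 19:1268–1293.

Dolgopyat D, Fernando K (2023) An error term in the central limit theorem for sums of discrete random variables. *Int. Math. Res. Not.*

Glynn P, Juneja S (2004) A large deviations perspective on ordinal optimization. *Proc. Winter Simulation Conf.*, 577–585.

Hochbaum DS, Shanthikumar JG (1990) Convex separable optimization is not much harder than linear optimization. *J. ACM* 37:843–862.

Ibaraki T, Katoh N (1988) *Resource Allocation Problems: Algorithmic Approaches*. MIT Press.

Kleinbock DY, Margulis GA (2012) On effective equidistribution of expanding translates of certain orbits in the space of lattices. *Number Theory, Analysis and Geometry*. Springer. arXiv:math/0702433.

Li Z, Wan Y (2026) Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

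Marklof J (2023) Smallest denominators. arXiv:2310.11251.

Marklof J, Strömbergsson A (2010) The distribution of free path lengths in the periodic Lorentz gas and related lattice point problems. *Ann. of Math.* 172:1949–2033.

Pukelsheim F, Rieder S (1992) Efficient rounding of approximate designs. *Biometrika* 79:763–770.

Shi X, Peng Y, Tuffin B (2024) Series expansion of probability of correct selection for improved finite budget allocation in ranking and selection. arXiv:2411.10695.

## Appendix. Proofs of Lemmas and Propositions

**Proof of Proposition 1.** Let $S_i$ be the sum of the observations of alternative $i$, and put $W_j=S_j-\rho_jS_1$. Comparison $j$ fails when $W_j\ge0$. Since $I_1'(\mu_j)=-\rho_j\lambda_j$, we have $Ee^{\lambda_jW_j}=e^{-G_j(\boldsymbol n)}$.

Tilt the law by $e^{\lambda_jW_j+G_j}$. The observations remain independent, and $W_j$ has mean zero and variance $s_j^2\asymp T$. Let $\chi$ be its tilted characteristic function, which is shown below to be integrable. Fourier inversion gives
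$$e^{G_j}P(W_j\ge0)=\tilde E\big[e^{-\lambda_jW_j};W_j\ge0\big]=\frac1{2\pi}\int\frac{\chi(u)}{\lambda_j+\mathrm iu}\,du.\tag{12}$$

Let $\chi_j$ be the characteristic function of one tilted observation of alternative $j$. As $\lambda_j$ ranges over a compact set, the tilted densities form a compact subset of $L^1$. Hence $\sup_{|u|\ge\eta}|\chi_j(u)|\le1-c$ for each fixed $\eta>0$.

These densities are also bounded in $L^{1+\varepsilon}$ for small $\varepsilon$, because the original density is bounded and $\Lambda_j((1+\varepsilon)\lambda_j)$ is bounded. By the Hausdorff–Young inequality, a fixed power of $|\chi_j|$ has bounded integral. Since $|\chi|\le|\chi_j|^{n_j}$, the range $|u|\ge\eta$ contributes $O(e^{-cT})$ to (12).

For $|u|\le\eta$ with $\eta$ small, Taylor's theorem gives
$$\chi(u)=e^{-s_j^2u^2/2}(1+\mathrm ia_Tu^3)+O\big((Tu^4+T^2u^6)e^{-cTu^2}\big),\qquad a_T=O(T).$$
Also $(\lambda_j+\mathrm iu)^{-1}=\lambda_j^{-1}-\mathrm iu\lambda_j^{-2}+O(u^2)$. The odd terms integrate to zero, so (12) equals $(\sqrt{2\pi}\lambda_js_j)^{-1}+O(T^{-3/2})$.

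For distinct inferior alternatives $i$ and $j$,
$$P(W_i\ge0,W_j\ge0)\le Ee^{(\lambda_iW_i+\lambda_jW_j)/2}\le e^{-(G_i+G_j)/2-cT}.$$
The last step uses the convexity of $\Lambda_1$ and $\Lambda_i$, and the bound $\Lambda_j(\lambda_j/2)\le\Lambda_j(\lambda_j)/2-c$ from strict convexity. The Bonferroni inequalities finish the proof. ∎

**Proof of Lemma 1.** Put $\boldsymbol z=\boldsymbol x-T\boldsymbol p$, whose entries sum to zero. By the envelope theorem, $\partial_1G_j=I_1(\mu_j)$ and $\partial_jG_j=I_j(\mu_j)$. Since $G=w_jI_j(\mu_j)$ at $\boldsymbol p$,
$$\nabla G_j(\boldsymbol p)\cdot\boldsymbol z=\frac G{w_j}(z_j+\alpha_jz_1).$$
Differentiating once more shows that the Hessian form of $G_j$ at $\boldsymbol p$ is $-H_j$, where
$$H_j(\boldsymbol z)=\frac{\lambda_j^2(z_j-\rho_jz_1)^2}{p_1I_1''(\mu_j)+p_jI_j''(\mu_j)}.$$
The form $H=\sum_jw_jH_j$ vanishes only on multiples of $\boldsymbol p$. It is therefore positive definite on vectors with sum zero. Also $H(\boldsymbol v)=\kappa$.

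Put $u_j=G\delta_j/w_j$, so that $\sum_jw_ju_j=0$, and
$$h_j=TG+\nabla G_j(\boldsymbol p)\cdot\boldsymbol z-G_j(\boldsymbol x)=\frac{H_j(\boldsymbol z)}{2T}+O\Big(\frac{|\boldsymbol z|^3}{T^2}\Big).$$
Concavity gives $h_j\ge0$. The product $\lambda_js_j$ is smooth and homogeneous of degree $1/2$, so the definitions of $B$ and $\beta_j$ give
$$\log\frac{V(\boldsymbol x)}{V_T^*}=\log\sum_jw_je^{h_j-u_j}+O\Big(\frac{|\boldsymbol z|}T\Big).\tag{13}$$

We bound the logarithm on the right from below in two ways. By Jensen's inequality, it is at least $\sum_jw_jh_j\ge c|\boldsymbol z|^2/T$, provided $\mathcal K$ is small. Since $h_j\geq0$, it is also at least $\log\sum_jw_je^{-u_j}\ge c\min(|u|^2,|u|)$. Average the two bounds, and absorb $O(|\boldsymbol z|/T)$ into the quadratic term at a cost of $O(1/T)$. This proves (3).

Now let $Q\le M$. Then $|u|=O(\sqrt Q)$, $\boldsymbol z=t\boldsymbol v+O(1)$ and $|t|=O(\sqrt{TQ})$. Therefore $h_j=O(Q+1/T)$ and
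$$\sum_jw_jh_j=\frac{\kappa t^2}{2T}+O\big(\sqrt{Q/T}+1/T\big).$$
By Taylor's theorem, the logarithm on the right of (13) equals
$$\sum_jw_jh_j+\frac12\sum_jw_ju_j^2+O(Q^{3/2}+1/T).$$
This proves (4). ∎

**Proof of Lemma 2.** On the simplex, the concave function $\sum_jw_jG_j$ has a critical point at $\boldsymbol p$ with negative definite Hessian. It is therefore at most $G-c$ outside $\mathcal K$. So if $\boldsymbol n\notin T\mathcal K$, some $j$ has $G_j(\boldsymbol n)\le T(G-c)$.

Choose $\mu$ from a fixed, sufficiently fine finite grid in $(m_j,m_1)$ such that $n_1I_1(\mu)+n_jI_j(\mu)\le T(G-c/2)$. Then
$$\mathrm{PICS}(\boldsymbol n)\ge P\big(\bar X_1(n_1)\le\mu\big)\,P\big(\bar X_j(n_j)\ge\mu\big).$$
Both factors are positive for every sample size. By Cramér's theorem, the factor for alternative $i$ is at least a constant times $e^{-n_i(I_i(\mu)+c/4)}$ for all $n_i\ge1$. Hence $\mathrm{PICS}(\boldsymbol n)$ is at least a constant times $e^{-T(G-c/4)}$. ∎

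**Proof of Proposition 3.** The first equality in (12) needs no density. It gives
$$e^{G_2}\,\mathrm{PICS}(\boldsymbol n)=\sum_{i\in\mathbb Z}\sum_{l\ge0}e^{-\lambda(\{-\rho i\}+l)}\,\tilde P(S_1=i)\,\tilde P\big(S_2=\rho i+\{-\rho i\}+l\big).$$

For $b=1,2$, put $\tau_b^2=n_bK''(\theta_2+\omega x)$. Near $u=0$, the tilted characteristic function of $S_b-n_b\mu$ is $e^{-\tau_b^2u^2/2}+O(T|u|^3e^{-cTu^2})$. On the rest of $[-\pi,\pi]$ it is exponentially small, by the assumption on the support. Both estimates are uniform on $T\mathcal K$. Fourier inversion gives the local limit theorem
$$\sup_i\big|\tilde P(S_b=i)-\varphi_{\tau_b}(i-n_b\mu)\big|=O(1/T).$$

The density $\varphi_{\tau_2}$ has Lipschitz constant $O(1/T)$. We may thus replace the factor for $S_2$ by $\varphi_{\tau_2}(\rho(i-n_1\mu))$, with total error $O(1/T)$. These new factors have a bounded sum over $i$. We may therefore also replace $\tilde P(S_1=i)$ by $\varphi_{\tau_1}(i-n_1\mu)$, again with total error $O(1/T)$.

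Finally, $\varphi_{\tau_1}(y)\varphi_{\tau_2}(\rho y)=\varphi_\tau(y)/(\sqrt{2\pi}s)$, and the sum over $l$ equals $\psi_\lambda(-\rho i)/\lambda$. Since $s\asymp\sqrt T$, the claim follows. ∎

**Proof of Lemma 4.** For large $T$ we have $0<a<q$ and $a\asymp q$. Moreover,
$$a\rho=q-a+\frac r{n_1},\qquad \frac\lambda a=\frac\omega q+O(T^{-2/5}).$$
We average over blocks of length $a$, as in the Denjoy–Koksma inequality. Put $f(i)=\psi_\lambda(-\rho i)$ and $Jf(i)=a^{-1}\sum_{l=0}^{a-1}f(i+l)$.

Modulo one and after reordering, the points $-\rho(i+l)$ are within $\eta=|r|/n_1=O(T^{-2/5})$ of the points $-\rho i+l/a$. The function $e^{\lambda y}\psi_\lambda(y)$ is nondecreasing, and a geometric sum gives $a^{-1}\sum_{l=0}^{a-1}\psi_\lambda(y+l/a)=\psi_{\lambda/a}(ay)$. Hence
$$e^{-2\lambda\eta}\,\psi_{\lambda/a}\Big(-\frac{ri}{n_1}-a\eta\Big)\le Jf(i)\le e^{2\lambda\eta}\,\psi_{\lambda/a}\Big(-\frac{ri}{n_1}+a\eta\Big).\tag{14}$$
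For bounded $\ell>0$ we also have
$$\psi_\ell(y)\ge\frac{\ell}{e^\ell-1}\ge1-\frac\ell2,\qquad \psi_\ell(y)=1+\ell\Big(\frac12-\{y\}\Big)+O(\ell^2).\tag{15}$$
In particular, $\sup|Jf-1|=O(1/a)$.

Put $\phi(i)=\varphi_\tau(i-n_1\mu)$, so that $A=\langle\phi,f\rangle$ and $\sum_i\phi(i)=1+O(T^{-1/2})$. Let $\mathsf D=\mathrm{Id}-J$. This operator is a first difference composed with a convolution of $\ell^1$ norm at most $a$. The $m$-th difference of $\phi$ has $\ell^1$ norm at most $\int|\varphi_\tau^{(m)}|=O(\tau^{-m})$. Therefore $(\mathsf D^*)^m\phi$ has $\ell^1$ norm $O((a/\tau)^m)$.

Apply the identity $\mathrm{Id}=J+\sum_{m=1}^4\mathsf D^mJ+\mathsf D^5$ to $f-1$, and pair with $\phi$. Since $a/\tau=O(T^{-1/10})$,
$$A=\langle\phi,Jf\rangle+O\Big(\frac a\tau\cdot\frac1a+\Big(\frac a\tau\Big)^5+T^{-1/2}\Big)=\langle\phi,Jf\rangle+O(T^{-1/2}).$$
Together with (14) and (15), this proves (i).

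For (ii), the indices with $|i-n_1\mu|>T^{0.51}$ have total weight $O(1/T)$. For the other indices, $i/n_1=\mu^*+O(T^{-0.49})$. Hence $-ri/n_1+a\eta=-r\mu^*+o(1)$, and its fractional part is at least $1-3\varepsilon$ for large $T$. The upper bound in (14) and the expansion in (15) finish the proof. ∎

**Proof of Lemma 5.** Write $\theta_1=\vartheta+h$ and $\theta_2=\vartheta-h$. The defining equations are
$$\mu^*=\frac{K(\vartheta+h)-K(\vartheta-h)}{2h}=K'\big(\vartheta+(2p_1-1)h\big).$$
They show that the map extends analytically across $h=0$, with
$$\mu^*=K'(\vartheta)+O(h^2),\qquad p_1=\frac12+\frac{K'''(\vartheta)}{12K''(\vartheta)}\,h+O(h^3).$$
Its Jacobian at $h=0$ has absolute value $|K'''(\vartheta)|/12$. This is not identically zero, since a quadratic $K$ would make the outputs Gaussian.

The domain is connected, so by analyticity the Jacobian is nonzero almost everywhere. Off a null set the map is a local diffeomorphism, which proves the claim. ∎
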